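# From two operators to three and more: a sum rule for the complexity of strongly monotone inclusions over dimension-free classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inclusion $0\in Ax+F_1x+\dots+F_px$ in real Hilbert spaces. The operator $A$ is maximal and $m$-strongly monotone and is accessed through its resolvent. Each $F_j$ has its own oracle and ranges over a *dimension-free class*, that is, a bounded class closed under unitary maps, padding, weighted direct sums and limits. Examples include Lipschitz, Hölder, cocoercive and gradient operators, finite sums, and operators given by their resolvents.

Suppose that each two-operator problem $0\in Ax+F_jx$, with modulus $m_j$ and a solution in a given ball, can be solved to accuracy $\varepsilon$ by some deterministic method with $N_j$ oracle calls. Let $0<\sigma\le1/2$ and $\sum_jm_j\le(1-\sigma)m$. We prove that the full problem can be solved with root mean square error $(1+\sigma)\varepsilon$ using the same $N_j$ calls to the $j$-th oracle, for all $j$ at once. The number of resolvent evaluations is $O(\sigma^{-1}(1+\max_jN_j))$ times a logarithm.

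The method is a multi-step inertial scheme whose coefficients are drawn at random before the run. Its existence is proved non-constructively. A similar rule holds for summands composed with linear operators.

**Keywords:** Monotone inclusion; Operator splitting; Inertial method; Oracle complexity; Sliding

## 1 Introduction

All Hilbert spaces below are real, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Our starting point is the problem

$$\text{find } x^*\in H \text{ such that } 0\in Ax^*+Bx^*+Cx^*, \tag{1}$$

where $A$ is maximal monotone, $B$ is monotone and $L_1$-Lipschitz, and $C$ is $1/L_2$-cocoercive. In a learning problem, $A$ typically carries constraints and regularizers, $B$ a primal-dual coupling, and $C$ the gradient of the loss. More detailed models lead to

$$0\in Ax^*+F_1x^*+\dots+F_px^*, \tag{2}$$

where the summands differ in regularity, cost and mode of access.

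Methods for (1) have been assembled from methods for two operators. The forward-backward method [16] solves $0\in Ax+Cx$ by

$$x^{k+1}=J_{\gamma A}(x^k-\gamma Cx^k).$$

The problem $0\in Ax+Bx$ is solved by Tseng's method [20], or by the forward-reflected-backward method of Malitsky and Tam [17],

$$x^{k+1}=J_{\gamma A}(x^k-2\gamma Bx^k+\gamma Bx^{k-1}).$$

These two methods were merged with the forward-backward method in [4] and [17], respectively. The algorithm IFRBA of [1] adds a self-adaptive step size and two inertial points:

$$\begin{aligned}u^k&=x^k+\alpha(x^k-x^{k-1})+\beta(x^{k-1}-x^{k-2}),\qquad v^k=x^k+\theta(x^k-x^{k-1}),\\ x^{k+1}&=J_{\gamma_kA}\big(u^k-\gamma_k(Bx^k+Cv^k)-\gamma_{k-1}(Bx^k-Bx^{k-1})\big).\end{aligned}\tag{3}$$

Other combinations appear in [7, 19]. Each one needs its own convergence proof. These methods also evaluate the summands at comparable frequencies, so the hardest summand sets the cost of all of them.

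Sliding methods avoid this second drawback for particular classes. Lan [13] separated the numbers of gradient and subgradient evaluations in composite minimization. Lan and Ouyang [14] and Kovalev and Borodich [12] treated sums of gradients and monotone Lipschitz operators. Ivanova et al. [10] combined several kinds of oracle in convex minimization. Jin, Sidford and Tian [11] combined their minimax and finite-sum methods at the price of a logarithmic factor. These results rely on the structure of the classes they treat.

This leaves a general question. Can (2) be substantially harder than its two-operator parts? Or can inertial coefficients always be chosen so that each summand is evaluated only as often as the best method for that summand requires?

**Our Contributions.**

- For strongly monotone $A$ and dimension-free classes, we show that such coefficients exist if they may be drawn at random (Theorem 3.6). The modulus of $A$ is shared among the summands. Apart from this and an arbitrarily small slack, nothing is lost in the oracle counts. The two-operator methods are arbitrary, and their convergence proofs play no role. To our knowledge, no such rule was known for general classes and oracles.
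- We express the cost of a summand as the length of a game on subspaces. The same quantity gives a lower bound for linear-span methods that use $A$ only through monotonicity at the solution (Theorem 3.7).
- We extend the rule to $0\in Ax+\sum_jM_j^*F_jM_jx$, with constant losses in the parameters and separate counts for the linear operators (Theorem 3.9).

The coefficients depend on the classes, and therefore on their constants. We prove that they exist but give no formula for them.

**Organization.** Section 2 collects notation and two extension lemmas. Section 3 presents the method and the main results. Section 4 applies them to standard classes and to (1), and Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries

We identify an operator $A:H\rightrightarrows H$ with its graph. A subset of $H\times H$ is *$m$-strongly monotone* if
$$\langle a-a',y-y'\rangle\ge m\|y-y'\|^2$$
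for any two of its elements $(y,a)$ and $(y',a')$. It is *monotone* if this holds with $m=0$. We write $J_{\gamma A}=(I+\gamma A)^{-1}$. For a closed subspace $V$, we denote the orthogonal projection by $P_V$ and set $Q_V=I-P_V$.

Two constructions are needed.

(i) Let $t_1,\dots,t_n>0$ have sum $1$. The *weighted sum* of $H_1,\dots,H_n$ is their product with inner product $\sum_it_i\langle y_i,y_i'\rangle$. Operators on the $H_i$ act on it coordinatewise.

(ii) Let $\mathcal U$ be an ultrafilter on an index set. The *ultraproduct* of Hilbert spaces $H_i$ consists of the bounded families $(y_i)$, with inner product $\lim_{\mathcal U}\langle y_i,y_i'\rangle$, modulo families of norm zero. It is a Hilbert space [9]. The ultraproduct of graphs $D_i\subset H_i\times H_i$ is the set of pairs represented by bounded families $(y_i,a_i)\in D_i$.

**Lemma 2.1** ([3, Theorems 20.21 and 21.1], applied after subtracting $mI$). *Every $m$-strongly monotone subset of $H\times H$ lies in a maximal monotone, $m$-strongly monotone operator. The resolvents of this operator are single-valued and defined on all of $H$.*

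The next lemma describes when a resolvent can be made to stay inside a subspace. A linear relative of it is Lance's interpolation theorem for nest algebras [15].

**Lemma 2.2.** *Let $V$ be a closed subspace, and let $x,u\in H$ satisfy $\langle Q_Vx,u+mx\rangle\le0$. Let $D\subset V\times V$ be such that $D\cup\{(x,-u)\}$ is $m$-strongly monotone. Then, for every $y\in V$ and $\gamma>0$, there is $g\in V$ such that*
$$D\cup\{(x,-u),\ (g,(y-g)/\gamma)\}$$
*is $m$-strongly monotone.*

## 3 Main results

We first specify how a summand is accessed. Fix a set $\Lambda$ of labels. A *system* on $H$ is a pair $(F,(O_\lambda)_{\lambda\in\Lambda})$, where $F:H\rightrightarrows H$ is monotone and each $O_\lambda:H\rightrightarrows H$ has nonempty values. An *oracle call* $(\lambda,y)$ returns an element of $O_\lambda y$, whose choice may depend on the calls made so far.

For forward evaluations there is one label and $O=F$. For backward evaluations, $O_\gamma=J_{\gamma F}$. For a finite sum, $O_i$ is the $i$-th term.

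**Assumption 3.1** (dimension-free class). $\mathcal F$ is a class of systems with a common label set, on arbitrary Hilbert spaces, with the following properties.

(i) It is invariant under unitary maps between Hilbert spaces.

(ii) It is closed under padding: there are scalars $c_\lambda$ such that, for each member on $H$ and each Hilbert space $H'$, the system $(F\times0,(O_\lambda\times c_\lambda I))$ on $H\oplus H'$ is a member.

(iii) It is closed under weighted sums.

(iv) For each $\lambda$ and $r$, the values of $F$ and $O_\lambda$ on the ball $\{\|y\|\le r\}$ are bounded uniformly over the class.

(v) For every family of members and every ultrafilter, the ultraproducts of their graphs are contained in the corresponding graphs of a member on the ultraproduct space.

Condition (v) says that the definition of the class survives limits. Section 4 verifies the assumption for the usual classes.

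**Definition 3.2.** Let $m,R,\varepsilon>0$. Consider the problems $0\in Ax+Fx$ in which the system belongs to $\mathcal F$, the operator $A$ is maximal and $m$-strongly monotone, and there is a solution with $\|x^*\|\le R$.

The *two-operator complexity* $N_{\mathcal F}(m,R,\varepsilon)$ is the least $N$ such that, on every Hilbert space, some deterministic method returns a point within $\varepsilon$ of $x^*$ on all these problems with at most $N$ oracle calls. The method may also evaluate resolvents of $A$, up to any fixed number of times. Each of its actions may be an arbitrary function of the earlier answers.

For (2) we use the following much narrower kind of method.

---

**Algorithm 1** Multi-step inertial splitting with preassigned coefficients

A *scheme* is a finite list of instructions together with output coefficients $b_1,\dots,b_T$. Instruction $k$ consists of real numbers $a_{k1},\dots,a_{k,k-1}$ and either a step size $\gamma_k>0$ or a pair $(j_k,\lambda_k)$.

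1: Draw a scheme from a fixed, finitely supported distribution.

2: For $k=1,\dots,T$, form $y^k=\sum_{i<k}a_{ki}g^i$. According to the instruction, compute
$$g^k=J_{\gamma_kA}(y^k)\quad\text{(backward step)}\qquad\text{or}\qquad g^k\in O_{j_k,\lambda_k}(y^k)\quad\text{(call to oracle }j_k).$$

3: Return $\hat x=\sum_kb_kg^k$.

---

**Remark 3.3.** Finitely many iterations of (3), started at $0$ with a constant step size, form a scheme. A scheme computes no norms or inner products, so the same scheme runs in every Hilbert space.

The link between Definition 3.2 and Algorithm 1 is a game.

**Definition 3.4.** Fix a member of $\mathcal F$ and a pair $(x,u)\in F$ with $\|x\|\le R$. A finite-dimensional subspace $V$ is *stalled* if

$$\|Q_Vx\|>\varepsilon\qquad\text{and}\qquad\langle Q_Vx,u+mx\rangle\le0. \tag{4}$$

Two players, who both know all these data, move in turn.

- The opponent first presents a stalled subspace $V_0$.
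- After $V_k$ is presented, the solver names a label $\lambda$ and a point $y\in V_k$.
- The opponent must then present a stalled subspace $V_{k+1}\supset V_k$ that contains an element of $O_\lambda y$.

The game ends when the opponent cannot move. We write $\nu_{\mathcal F}(m,R,\varepsilon)$ for the least $N$ such that, for every member and pair, the solver can ensure that at most $N$ subspaces are presented.

One should think of $V$ as the span of everything computed so far. By Lemma 2.2, when $V$ is stalled, backward steps need not lead out of it. The second inequality in (4) is linear in $(u,m)$. Hence *a subspace that is stalled for a sum is stalled for one of the summands*. This observation is the source of the sum rule.

**Lemma 3.5.** *Under Assumption 3.1, $\nu_{\mathcal F}(m,R,\varepsilon)\le N_{\mathcal F}(m,R,\varepsilon)$.*

We can now state the main result.

**Theorem 3.6** (sum rule). *Let $\mathcal F_1,\dots,\mathcal F_p$ satisfy Assumption 3.1. Let $0<\varepsilon\le R$, $0<\sigma\le\frac12$ and $m,m_1,\dots,m_p>0$, and let $N_1,\dots,N_p$ be integers. Assume that*

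$$\sum_{j}m_j\le(1-\sigma)m\qquad\text{and}\qquad \nu_{\mathcal F_j}(m_j,R,\varepsilon)\le N_j\quad\text{for all }j.$$

*The second condition holds in particular if $N_{\mathcal F_j}(m_j,R,\varepsilon)\le N_j$.*

*Then there is one distribution for Algorithm 1 with the following properties. Consider any problem (2), in any Hilbert space, whose $j$-th system belongs to $\mathcal F_j$, in which $A$ is maximal and $m$-strongly monotone, and which has a solution with $\|x^*\|\le R$.*

*(i) The output satisfies $\mathbb E\|\hat x-x^*\|^2\le(1+\sigma)^2\varepsilon^2$.*

*(ii) Every run calls the $j$-th oracle at most $N_j$ times, for each $j$.*

*(iii) Every run makes at most $1+\sigma^{-1}\min\{K,\ 3(N+1)\ln K\}$ backward steps. Here*
$$N=\max_jN_j,\qquad K=\frac{R(G+2mR)}{m\varepsilon^2},$$
*and $G$ bounds the values of $F_1+\dots+F_p$ on the ball of radius $R$, uniformly over the classes.*

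The proof uses $A$ only through one inequality. Choose $u_j^*\in F_jx^*$ such that $u^*=\sum_ju_j^*$ satisfies $-u^*\in Ax^*$. Then $g=J_{\gamma A}y$ satisfies

$$\langle y-g+\gamma u^*,g-x^*\rangle\ge\gamma m\|g-x^*\|^2. \tag{5}$$

Accordingly, an *environment* consists of the following data:

- a member of each class, all on the same Hilbert space;
- a point $x^*$ with $\|x^*\|\le R$, and vectors $u_j^*\in F_jx^*$;
- an answer rule, which assigns to every finite list of instructions the answer to its last instruction.

The rule must answer oracle calls by elements of $O_{j,\lambda}y$, and backward steps by vectors satisfying (5). We prove Theorem 3.6 for all environments. In this setting the game also gives a lower bound.

**Theorem 3.7.** *Let $p=1$ and $N<\nu_{\mathcal F}(m,R,\varepsilon)$. There is an environment in which every scheme with at most $N$ oracle calls has error greater than $\varepsilon$.*

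**Remark 3.8.** (a) Every run of a linear-span method is the run of some scheme. By Theorem 3.7, the $N_j$ in Theorem 3.6 may therefore also come from randomized linear-span methods. It suffices that they make at most $N_j$ calls and that their mean square guarantee holds in all environments.

(b) For $p=1$, Theorem 3.6 says that, on a known dimension-free class, preassigned random coefficients match every deterministic self-adaptive rule in the worst case, up to the slack $\sigma$. Drori and Taylor [8] obtained an earlier result in this spirit, converting a greedy subspace-search method for convex minimization into fixed-step methods.

(c) The modulus has to be shared. Let $\mathcal F_j$ consist of the constant maps of norm at most $m_j\varepsilon$, with an oracle that returns $0$. No subspace is stalled, so $\nu_{\mathcal F_j}(m_j,R,\varepsilon)=0$. For $A=mI$, no method can distinguish two opposite solutions of norm $\varepsilon\sum_jm_j/m$. When $R$ is at least this large, no smaller root mean square error can be guaranteed.

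We next allow linear compositions, as in the primal-dual framework of [7]:

$$0\in Ax^*+\sum_{j=1}^pM_j^*F_jM_jx^*,\qquad \|M_j\|\le\ell_j. \tag{6}$$

Products with $M_j$ and $M_j^*$ are treated as further oracle calls. We take $M_j:H\to H$. Operators $M_j:H\to H_j$ reduce to this case on $H\oplus H_1\oplus\dots\oplus H_p$, by padding and by extending $A$ as $mI$.

**Theorem 3.9** (chain rule). *Let $\mathcal F_1,\dots,\mathcal F_p$ satisfy Assumption 3.1. Let $0<\varepsilon\le R$, $0<\sigma\le\frac12$ and $m,m_j,\ell_j>0$. Assume that*

$$4\sum_j\ell_j^2m_j\le(1-\sigma)m\qquad\text{and}\qquad\nu_{\mathcal F_j}\big(m_j,\sqrt2\,\ell_jR,\ell_j\varepsilon/\sqrt2\big)\le N_j\quad\text{for all }j.$$

*Then one distribution for Algorithm 1 satisfies conclusions (i) and (ii) of Theorem 3.6 on all problems (6) with $A$ maximal and $m$-strongly monotone and $\|x^*\|\le R$. It applies each of $M_j$ and $M_j^*$ at most*

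$$T_j=2+2\min\{K_j,\ (6N_j+7)\ln K_j\},\qquad K_j=\frac{R(G_j+\ell_jm_jR)}{\ell_jm_j\varepsilon^2},$$

*times. Here $G_j$ bounds $F_j$ on the ball of radius $\ell_jR$, uniformly over $\mathcal F_j$. Conclusion (iii) holds with $N=\max_j(N_j+2T_j)$ and $G=\sum_j\ell_jG_j$.*

## 4 Applications

### 4.1 Standard classes

Table 1 lists five classes. In (a)–(c) and (e), the oracle values at $0$ are assumed bounded by a fixed constant. This constant does not enter the oracle counts. In (a), the case $\rho=0$ allows set-valued operators whose range has diameter at most $L$.

**Table 1:** Number of calls $\phi_m(r)$ sufficient to pass from distance $r$ to distance $r/2$.

| | Operator $F$ | Oracle | $\phi_m(r)$ |
|---|---|---|---|
| (a) | monotone, Hölder with constant $L$ and exponent $\rho\in[0,1]$ | $F$ | $2\lceil(4Lr^{\rho-1}/m)^{2/(1+\rho)}\rceil$ |
| (b) | $1/L$-cocoercive | $F$ | $\lceil L/m\rceil$ |
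| (c) | $L$-Lipschitz gradient of a convex function | $F$ | $\lceil\sqrt{8L/m}\,\rceil$ |
| (d) | maximal monotone, with values of norm at most $L$ | $J_{\gamma F}$ | $\lceil4L/(mr)\rceil$ |
| (e) | monotone average of $n$ maps that are $L$-Lipschitz | one of the maps | $n+\lceil4\sqrt n\,L/m\rceil$ |

**Proposition 4.1.** *Each class in Table 1 satisfies Assumption 3.1, and*
$$\nu_{\mathcal F}(m,R,2^{-k}R)\le\sum_{i=0}^{k-1}\phi_m(2^{-i}R).$$

The orders in the table are the familiar ones. They belong to extragradient-type methods, the forward-backward method, accelerated gradient methods, accelerated primal-dual splitting [6] and variance reduction [2], respectively. The sum rule makes them hold simultaneously.

**Corollary 4.2.** *In (2), let $A$ be maximal and $m$-strongly monotone, and let $\|x^*\|\le R$. Let each $F_j$ be of any type in Table 1, with its own constants. Algorithm 1 can attain root mean square error $\frac32\,2^{-k}R$ while calling each oracle at most $\sum_{i<k}\phi_{m/(2p)}(2^{-i}R)$ times, where $\phi$ is the entry for that summand.*

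This is Theorem 3.6 with $\sigma=1/2$ and $m_j=m/(2p)$. No oracle count depends on the type or the constants of another summand. The pair (a), (c) gives separations of the kind obtained in [12, 13, 14]. The corollary also covers, for example, the sum of a Hölder operator, a cocoercive operator, a finite sum and a resolvent-accessible operator.

### 4.2 The three-operator problem

For (1), restarting removes the need to know $R$ and gives linear convergence.

**Corollary 4.3.** *In (1), let $A$ be $m$-strongly monotone, and let $m,L_1,L_2>0$ be known. A restarted form of Algorithm 1 produces, from any $z^0$, points satisfying*
$$\mathbb E\|z^k-x^*\|^2\le(4/9)^k\|z^0-x^*\|^2.$$
*Each restart uses at most $1+2\lceil12L_1/m\rceil$ evaluations of $B$, at most $1+\lceil3L_2/m\rceil$ evaluations of $C$, and at most $25+12(L_1+L_2)/m$ backward steps.*

## 5 Conclusion

For a strongly monotone backward operator and dimension-free classes, bounds on the oracle complexity of two-operator problems carry over to sums. One only has to share the modulus and allow randomization and a small slack. Any improved deterministic method for one such class therefore improves the bound for every sum containing that class.

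The theorem does not cover classes of bounded dimension or classes defined by a Lipschitz Jacobian, because they are not closed under weighted sums. It remains open whether the coefficients can be computed efficiently, and whether deterministic two-operator methods always yield a deterministic method for the sum.

## Appendix

**Proof of Lemma 2.2:** Let $T=2P_V-I$. This map is unitary and fixes $V$ pointwise. The set
$$D'=D\cup\{(x,-u),(Tx,-Tu)\}$$
is $m$-strongly monotone. Indeed, by symmetry only the last two pairs need to be compared, and
$$\langle x-Tx,-u+Tu\rangle-m\|x-Tx\|^2=-4\langle Q_Vx,u+mx\rangle\ge0.$$

Consider the set of all $g$ such that
$$\langle(y-g)/\gamma-a',g-g'\rangle\ge m\|g-g'\|^2\quad\text{for every }(g',a')\in D'.$$
It is nonempty by Lemma 2.1. It is convex, since each constraint requires a concave quadratic function of $g$ to be nonnegative. It is also invariant under $T$. With any point $g$, it therefore contains $(g+Tg)/2\in V$. ∎

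**Proof of Lemma 3.5:** Fix a member on $H$ and a pair $(x,u)$. Pad the member to $\tilde H=H\oplus\ell^2$, and take a method on $\tilde H$ as in Definition 3.2, with $N$ calls. The solver simulates this method and chooses coordinates as it goes, following the resisting-oracle technique of [18, 5].

Let $V$ be the subspace presented last, and put $\tilde V=V\oplus\ell^2$. The solver maintains two objects:

- a linear isometry $U$ from a finite-dimensional subspace $E\subset\tilde H$ into $\tilde V$;
- a finite set $D\subset\tilde V\times\tilde V$ such that $D\cup\{(x,-u)\}$ is $m$-strongly monotone.

Initially $E=\{0\}$ and $D=\emptyset$. When the method produces a point outside $E$, extend $U$ by sending the new direction to a unit vector of $\ell^2$ orthogonal to $U(E)$. To *deliver* a vector $g\in\tilde V$, extend $U$ so that $g\in U(E)$, and give $U^{-1}g$ to the method.

Suppose the method asks for a resolvent with step $\gamma$ at $y$. Apply Lemma 2.2 to $\tilde V$ and $Uy$, which is allowed by (4). Add the new pair to $D$ and deliver $g$.

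Suppose instead that it makes an oracle call $(\lambda,y)$, with $Uy=(y',y'')$. The solver names $(\lambda,y')$. If the opponent presents another subspace, that subspace contains some $g'\in O_\lambda y'$, and the solver delivers $(g',c_\lambda y'')$.

At any stage, $U$ extends to a unitary map of $\tilde H$. Also, $D\cup\{(x,-u)\}$ extends to an operator $A$ as in Lemma 2.1. The simulation so far is thus a true run on the problem obtained by conjugating $A$ and the padded system with $U$. The solution of that problem is $U^{-1}x$, which has norm at most $R$. So the guarantees of the method apply.

The method cannot ask for resolvents indefinitely. It cannot stop either, because its output would satisfy $U\hat x\in\tilde V$, and hence
$$\|\hat x-U^{-1}x\|\ge\|Q_Vx\|>\varepsilon.$$
Every presented subspace therefore leads to an oracle call. At most $N$ subspaces can be presented. ∎

**Proof of Theorem 3.6:** Put $\varepsilon_1=\varepsilon/\sqrt{1-\sigma}$. Since $\sigma\le1/2$, we have $\varepsilon_1<(1+\sigma)\varepsilon$.

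**CLAIM A:** *Suppose the solver has strategies that allow at most $n$ subspaces in the games for $\mathcal F$ with parameters $(m',R,\varepsilon)$. Let $0\le\theta\le\sigma/(3(n+1))$ and $w=u+m'x$. Then the solver can also allow at most $n$ subspaces in the relaxed game, where (4) is replaced by*

$$\|Q_Vx\|>\varepsilon_1\qquad\text{and}\qquad\langle Q_Vx,Q_Vw\rangle\le\theta\|Q_Vx\|\|Q_Vw\|. \tag{7}$$

*Proof of CLAIM:* Form the weighted sum of $n+2$ copies of the member. Give the copies $0,\dots,n$ weight $t=\sigma/(n+1)$ each, and the last copy weight $1-\sigma$. Let $\mathbf x,\mathbf u,\mathbf w$ have all coordinates equal to $x,u,w$, respectively. Then $\|\mathbf x\|\le R$. We play the original game for $(\mathbf x,\mathbf u)$ alongside the relaxed game.

Suppose $V_k$ is presented, with $k\le n$. Put $\xi=Q_{V_k}x$ and $\eta=Q_{V_k}w$. If $\eta=0$, set $W_k=V_k$ and $c=0$. Otherwise, let $c\le\theta$ be the cosine of the angle between $\xi$ and $\eta$, and set
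$$W_k=V_k+\mathbb R\Big(\frac{\xi}{\|\xi\|}+\frac{\eta}{\|\eta\|}\Big).$$
The map $Q_{W_k}$ sends these two unit vectors to plus and minus half their difference. In both cases, therefore,
$$\langle Q_{W_k}x,Q_{W_k}w\rangle=-\tfrac12(1-c)\|\xi\|\|\eta\|.$$

In the auxiliary game, present
$$\mathbf V_k=\{\mathbf z:\ z_i\in Z_k\text{ for }i<k,\quad z_k\in W_k,\quad z_{k+1}=\dots=z_{n+1}\in V_k\}.$$
Here $Z_0=\operatorname{span}\{x,u\}$, and the later spaces $Z_k\supset Z_0$ are chosen below. The coordinates after $k$ have total weight $s_k\in[1-\sigma,1]$. Thus
$$\|Q_{\mathbf V_k}\mathbf x\|^2\ge(1-\sigma)\|\xi\|^2>\varepsilon^2,$$
and
$$\langle Q_{\mathbf V_k}\mathbf x,\mathbf w\rangle=\big(s_kc-\tfrac t2(1-c)\big)\|\xi\|\|\eta\|\le0,$$
because $c\le t/3\le1/3$. So $\mathbf V_k$ is stalled.

The auxiliary strategy names $(\lambda,\mathbf y)$, and the solver names $(\lambda,y_{n+1})$. Suppose that $k<n$ and that the next subspace $V_{k+1}$ contains $g\in O_\lambda y_{n+1}$. Pick any $g_i\in O_\lambda y_i$ for $i\le k$, and set
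$$Z_{k+1}=Z_k+W_k+\operatorname{span}\{g_0,\dots,g_k\}.$$
Then $\mathbf V_{k+1}$ contains both $\mathbf V_k$ and the valid answer $(g_0,\dots,g_k,g,\dots,g)$. The auxiliary play is therefore legal. It cannot reach $\mathbf V_n$, so the relaxed play cannot reach $V_n$.

Now fix an environment and put $w=u^*+mx^*$. For a finite-dimensional subspace $V$, define
$$\xi=Q_Vx^*,\qquad\eta=Q_Vw,\qquad\Pi(V)=\|\xi\|\sqrt{\|\eta\|^2+m^2\|\xi\|^2}.$$
The quantity $\Pi(V)$ does not increase when $V$ grows.

**CLAIM B:** *If $\langle\xi,\eta\rangle>0$, there are $\gamma>0$ and $y\in V$ such that every $g$ satisfying (5) gives*
$$\Pi(V+\mathbb Rg)\le\Pi(V)-\langle\xi,\eta\rangle.$$

*Proof of CLAIM:* Set
$$\tau=\frac{\|\xi\|}{\sqrt{\|\eta\|^2+m^2\|\xi\|^2}}\in\Big(0,\frac1m\Big),\qquad\gamma=\frac{\tau}{1-\tau m},$$
and let $z=P_V(x^*-\tau w)$ and $y=(1+\gamma m)z$. After rearranging and dividing by $1+\gamma m$, inequality (5) reads
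$$\langle z-g+\tau w,g-x^*\rangle\ge0.$$
The difference of these two vectors is therefore no longer than their sum:
$$\|x^*+\tau w+z-2g\|\le\|\xi-\tau\eta\|.$$

Let $\xi^+,\eta^+$ correspond to $V+\mathbb Rg$, and put $\xi'=\xi-\xi^+$ and $\eta'=\eta-\eta^+$. The last inequality gives $\|\xi^++\tau\eta^+\|\le\|\xi-\tau\eta\|$. By orthogonality,
$$2\|\xi'\|^2+2\tau^2\|\eta'\|^2\ge\|\xi'+\tau\eta'\|^2\ge\|\xi+\tau\eta\|^2-\|\xi-\tau\eta\|^2=4\tau\langle\xi,\eta\rangle.$$
Young's inequality and the choice of $\tau$ now yield
$$\begin{aligned}2\Pi(V+\mathbb Rg)&\le\tau^{-1}\|\xi^+\|^2+\tau\big(\|\eta^+\|^2+m^2\|\xi\|^2\big)\\&=2\Pi(V)-\tau^{-1}\|\xi'\|^2-\tau\|\eta'\|^2\\&\le2\Pi(V)-2\langle\xi,\eta\rangle.\end{aligned}$$

Let $\mathcal S$ be the set of schemes that obey the counts in (ii) and (iii).

**CLAIM C:** *In every environment, some scheme in $\mathcal S$ has error at most $\varepsilon_1$.*

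*Proof of CLAIM:* We build the scheme with full knowledge of the environment. Let $\theta=\sigma/(3(N+1))$. For each $j$, take the strategy from CLAIM A for the pair $(x^*,u_j^*)$ and the modulus $m_j$.

Let $V$ be the span of the answers received so far, and put $\eta_j=Q_V(u_j^*+m_jx^*)$. Repeatedly apply the first of the following rules that is applicable.

1. If $\|\xi\|\le\varepsilon_1$, output $P_Vx^*$ and stop.
2. If $\langle\xi,\eta_j\rangle\le\theta\|\xi\|\|\eta_j\|$ for some $j$, present $V$ in the $j$-th relaxed game and make the call named by its strategy.
3. Otherwise, make the backward step from CLAIM B.

Every point used is a linear combination of earlier answers. The subspaces presented in game $j$ form a legal play, so oracle $j$ is called at most $N_j$ times.

Put $\delta=m-\sum_jm_j\ge\sigma m$, so that $\eta=\sum_j\eta_j+\delta\xi$. Under rule 3,
$$\langle\xi,\eta\rangle\ge\theta\|\xi\|\sum_j\|\eta_j\|+\delta\|\xi\|^2\ge\theta\|\xi\|\|\eta\|+(1-\theta)\delta\|\xi\|^2.$$
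Since $\theta\le\sigma/3$, we have $(1-\theta)\delta\ge\theta m$. Consequently
$$\langle\xi,\eta\rangle\ge\max\{\sigma m\varepsilon^2,\ \theta\,\Pi(V)\}.$$

Initially $\Pi\le R(G+2mR)=Km\varepsilon^2$, and $\Pi>m\varepsilon^2$ whenever rule 3 applies. By CLAIM B, rule 3 is used at most $K/\sigma$ times, and at most $1+\theta^{-1}\ln K$ times. The process therefore stops, and it produces a scheme in $\mathcal S$.

It remains to remove the dependence on the environment. Write $e_E(s)$ for the squared error of scheme $s$ in environment $E$, and put $\beta=(1+\sigma)^2\varepsilon^2>\varepsilon_1^2$.

**CLAIM D:** *There are $s_1,\dots,s_q\in\mathcal S$ such that $\min_ie_E(s_i)<\beta$ for every environment $E$.*

*Proof of CLAIM:* Suppose not. For each finite set $S\subset\mathcal S$, choose an environment $E_S$ with $e_{E_S}\ge\beta$ on $S$. Take an ultrafilter $\mathcal U$ on these finite sets that contains $\{S:s\in S\}$ for every $s\in\mathcal S$.

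For a fixed list of instructions, the answers are bounded uniformly over all environments. This follows by induction on the length of the list. For oracle calls, use Assumption 3.1(iv). For backward steps, use the consequence
$$\|g-x^*\|\le\|y+\gamma u^*-x^*\|$$
of (5).

Hence the points $x^*$, the vectors $u_j^*$ and all the answers define elements of the ultraproduct space. Linear combinations, the bound $\|x^*\|\le R$ and inequality (5) pass to the limit. Together with Assumption 3.1(v), this gives an environment $E$ such that
$$e_E(s)=\lim_{\mathcal U}e_{E_S}(s)\ge\beta\quad\text{for every }s\in\mathcal S.$$
This contradicts CLAIM C.

The last step is the minimax argument behind Yao's principle [21]. By Assumption 3.1(iii), a weighted sum of environments is an environment. Schemes act on it coordinatewise, so their squared errors are the corresponding weighted averages. Thus the set of vectors
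$$(e_E(s_1),\dots,e_E(s_q))\in\mathbb R^q$$
is convex. By CLAIM D, it does not meet $[\beta,\infty)^q$.

A hyperplane separating these two sets has a nonnegative normal. Normalize it to a probability vector $\pi$. Then $\sum_i\pi_ie_E(s_i)\le\beta$ for every $E$, and $\pi$ is the required distribution. ∎

**Proof of Theorem 3.7:** A game with perfect information and boundedly many moves is determined. So, for some member and some pair $(x^*,u^*)$, the opponent has a strategy that always presents $V_0,\dots,V_N$.

We define the answer rule so that, after $k\le N$ oracle calls, all answers lie in $V_k$.

- A backward step is answered inside $V_k$ by Lemma 2.2. This answer satisfies (5).
- If $k<N$, an oracle call is treated as the solver's move. It is answered by an admissible element of the resulting subspace $V_{k+1}$.
- Lists with more than $N$ oracle calls are answered in any admissible way.

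The output of a scheme with at most $N$ calls lies in a stalled subspace. Its error therefore exceeds $\varepsilon$. ∎

**Proof of Theorem 3.9:** Fix $j$. Write $m'=m_j$ and $n=N_j$, and drop the index elsewhere. Consider the class of systems with operator $M^*FM$ and oracles $O_\lambda,M,M^*$, where $\|M\|\le\ell$. It satisfies Assumption 3.1. To see this, apply each operation to $M$ and to the member of $\mathcal F$ separately, padding $M$ by zero.

We give a strategy for this class with parameters $(4\ell^2m',R,\varepsilon)$. Let the pair be $(x,M^*v)$, where $v\in F(Mx)$.

Pad $F$ to $H\oplus H$, and consider the pair $((Mx,\ell x),(v,0))$. Its first component has norm at most $\sqrt2\ell R$. Applied with $\sigma=1/2$, CLAIM A gives a relaxed strategy for this pair, with modulus $m'$, distance threshold $\ell\varepsilon$ and $\theta=1/(6n+6)$.

When $V$ is presented, proceed as follows.

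- If $V\times V$ satisfies (7) for the padded pair, present it to the relaxed strategy. Make the named call on the first coordinate. This happens at most $n$ times.
- Otherwise, start a *linear round*. Use this move and the next to ask for $MP_Vx$ and $M^*P_Vv$.

Let $V_i$ be the subspace at the start of the $i$-th linear round, with projections $P_i$ and $Q_i$. Put
$$x_i=P_ix,\qquad v_i=P_iv,\qquad a_i=\ell\|Q_ix\|,\qquad b_i=\|Q_iv\|.$$

Suppose that rounds $i-1$, $i$ and $i+1$ all start. Since $Mx_{i-1}\in V_i$, we have $\|Q_iMx\|\le a_{i-1}$. Since $a_i>\ell\varepsilon$, it is the second inequality of (7) that fails for $V_i\times V_i$. By the triangle inequality, this implies
$$\langle Mx,Q_iv\rangle\ge\theta a_ib_i-(1+\theta)m'(a_{i-1}^2+a_i^2).$$
Because $V_i$ is stalled, we also have $-\langle Q_ix,M^*v\rangle\ge4m'a_i^2$. Using $1+\theta\le4/3$, we obtain

$$\Delta_i:=\langle Mx,Q_iv\rangle-\langle Q_ix,M^*v\rangle\ge\theta a_ib_i+\tfrac83m'a_i^2-\tfrac43m'a_{i-1}^2. \tag{8}$$

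The terms $\langle MQ_ix,Q_iv\rangle$ cancel in $\Delta_i$. Moreover, the answers of each round lie in the subspace at the start of the next round. Hence
$$\begin{aligned}\Delta_i&=\langle Mx_i,Q_iv\rangle-\langle Q_ix,M^*v_i\rangle\\&=\langle M(x_i-x_{i-1}),v_{i+1}-v_i\rangle-\langle x_{i+1}-x_i,M^*(v_i-v_{i-1})\rangle\\&\le\sqrt{a_{i-1}^2-a_i^2}\,\sqrt{b_i^2-b_{i+1}^2}+\sqrt{a_i^2-a_{i+1}^2}\,\sqrt{b_{i-1}^2-b_i^2}.\end{aligned}$$
The Cauchy–Schwarz inequality in $\mathbb R^3$ gives $\Delta_i+a_{i+1}b_{i+1}\le a_{i-1}b_{i-1}$.

Set $\Psi_i=a_ib_i+\frac43m'a_i^2$ and $\psi=\frac43m'\ell^2\varepsilon^2$. The sequences $a_i$ and $b_i$ do not increase, so (8) yields
$$\Psi_{i-1}\ge(1+\theta)a_{i+1}b_{i+1}+\tfrac83m'a_{i+1}^2\ge\max\{(1+\theta)\Psi_{i+1},\ \Psi_{i+1}+\psi\}.$$
We also have $\psi<\Psi_i\le K_j\psi$ and $\ln(1+\theta)\ge1/(6n+7)$. If $2k+1$ rounds start, it follows that
$$k\le\min\{K_j,(6n+7)\ln K_j\}.$$
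There are therefore at most $T_j$ rounds.

Now apply the proof of Theorem 3.6 to the composite classes, with moduli $4\ell_j^2m_j$. CLAIMS A and C only pass on labels named by the given strategies in legal plays. They therefore preserve the separate bounds $N_j,T_j,T_j$. Including these bounds in the definition of $\mathcal S$ completes the proof. ∎

**Proof of Proposition 4.1:** Conditions (i), (ii) and (iv) of Assumption 3.1 are immediate, with $c_\lambda=1$ for resolvents and $c_\lambda=0$ otherwise. The defining inequalities are preserved by weighted sums. In (a), this uses the concavity of $t\mapsto t^\rho$.

The inequalities also pass to ultraproducts. In (c), cyclic monotonicity is preserved, so the limit operator is the gradient of a convex function by Rockafellar's theorem (see [3]). In (d), surjectivity of $I+\gamma F$ is preserved, so the limit operator is maximal monotone.

Divide a play into phases according to the conditions $r/2<\|Q_Vx\|\le r$, with $r=2^{-i}R$. The solver starts afresh in each phase. It suffices to exclude a phase containing $V_0,\dots,V_N$ with $N=\phi_m(r)$. Put
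$$x_k=P_{V_k}x,\qquad\xi_k=x-x_k,\qquad d_k=\|x_{k+1}-x_k\|,\qquad b=mr^2/4.$$
By orthogonality of the increments and by (4),
$$\sum_{k<N}d_k^2\le r^2,\qquad\langle u,\xi_k\rangle<-b.$$
Let $g_k\in V_{k+1}$ be the answer at step $k$, and put $q_k=P_{V_{k+1}}(u-g_k)$. Then

$$\langle u-g_k,\xi_k\rangle=\langle q_k,x_{k+1}-x_k\rangle+\langle u,\xi_{k+1}\rangle<\|q_k\|d_k-b. \tag{9}$$

*(a)* Call $F$ at $x_k$. Monotonicity gives $\langle g_k,\xi_k\rangle\le\langle u,\xi_k\rangle<-b$. For $k\ge1$ we have $g_{k-1}\in V_k$, and so
$$b<-\langle g_k-g_{k-1},x_{k+1}-x_k\rangle\le Ld_{k-1}^\rho d_k.$$
One of the $N/2$ pairs $(d_{2i},d_{2i+1})$ has both entries at most $r\sqrt{2/N}$. Thus $b<L(r\sqrt{2/N})^{1+\rho}$, contrary to the choice of $N$.

*(b)* Call $F$ at $x_k$. Cocoercivity and (9) give $\|q_k\|^2/L<\|q_k\|d_k-b$, and hence $b<Ld_k^2/4$. Summing gives $N<L/m$, a contradiction.

*(c)* Write $F=\nabla f$ and
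$$h(y)=f(y)-f(x)-\langle u,y-x\rangle\ge0.$$
We use a segment search, an idea that goes back to Nemirovski's early accelerated methods. Call $F$ at $y_k$, where $y_0=x_0$ and $y_{k+1}$ minimizes $h$ on the segment from $x_{k+1}$ to $y_k+q_k/L$. Put $h_k=h(y_k)+b$. Smoothness gives
$$h_k-h_{k+1}\ge\|q_k\|^2/(2L).$$
Convexity and optimality on the segment give
$$h(y_k)\le\langle u-g_k,x-y_k\rangle\le\langle u-g_k,\xi_k\rangle.$$
By (9), $h_k^2<2L(h_k-h_{k+1})d_k^2$. Therefore
$$\frac1b\ge\sum_{k<N}\Big(\frac1{h_{k+1}}-\frac1{h_k}\Big)>\sum_{k<N}\frac1{2Ld_k^2}\ge\frac{N^2}{2Lr^2}.$$
This gives $N^2<8L/m$, a contradiction.

*(d)* Let $\gamma=r/L$, and call $J_{\gamma F}$ at $P_{V_k}(x+\gamma u)$. The map $2J_{\gamma F}-I$ is nonexpansive and sends $x+\gamma u$ to $x-\gamma u$. Hence
$$\|Q_{V_{k+1}}(x-\gamma u)\|^2\le\|Q_{V_k}(x+\gamma u)\|^2<\|Q_{V_k}(x-\gamma u)\|^2-4\gamma b.$$
Since $\|Q_{V_0}(x-\gamma u)\|^2\le4r^2$, we get $N<4L/(mr)$, a contradiction.

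*(e)* Write $F=\frac1n\sum_iB_i$. Monotonicity gives $\langle Fx_k,\xi_k\rangle<-b$. Choose a map $B_i$ with $\langle B_ix_k,\xi_k\rangle<-b$, and call it at $x_k$. If it was last called at step $k'$ of this phase, the computation in (a) gives
$$b<L\|x_k-x_{k'}\|d_k.$$
This covers all but at most $n$ steps. For fixed $i$, the vectors $x_k-x_{k'}$ are orthogonal, and their squared norms sum to at most $r^2$. The Cauchy–Schwarz inequality gives $(N-n)b<L\sqrt n\,r^2$, a contradiction. ∎

**Proof of Corollary 4.3:** Apply Theorem 3.6 to class (a) with $\rho=1$ and to class (b), both restricted to operators that vanish at $0$. Take
$$R=1,\qquad\varepsilon=\tfrac12,\qquad\sigma=\tfrac13,\qquad m_1=m_2=m/3.$$
Then $G=L_1+L_2$ and $K=8+4(L_1+L_2)/m$.

Replacing each operator $F$ by $t^{-1}F(t\,\cdot)$ preserves the hypotheses, and it divides every vector in a scheme by $t$. Hence $\mathbb E\|\hat x-x^*\|^2\le\frac49\|x^*\|^2$, whatever the norm of $x^*$.

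At $z^k$, evaluate $B$ and $C$ once. Run the method, with an independent draw, on the operators
$$A(z^k+\cdot)+Bz^k+Cz^k,\qquad B(z^k+\cdot)-Bz^k,\qquad C(z^k+\cdot)-Cz^k.$$
This problem has solution $x^*-z^k$, and each of its backward steps costs one resolvent of $A$. Setting $z^{k+1}=z^k+\hat x$ gives the stated rate. The counts follow from Table 1 and Theorem 3.6(iii). ∎
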